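# Limits of Alternating Training in Instrumental Variable Regression with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed features, instrumental variable (IV) regression reduces to two supervised learning problems solved in succession. Deep feature IV regression (DFIV) learns the features, and replaces these two steps with an open-ended alternation. We ask how far such an alternation can be shortened. We consider procedures with $T$ stages, each of which globally minimizes the population mean of a per-observation loss with at most $\kappa$ parameters. The losses may be nonconvex, may depend on all earlier stages, and may contain tunable hyperparameters, subject to a tameness condition (global subanalyticity).

We study exactly identified models with finite support in which the treatment is rich enough relative to $\kappa T$. These include one-hidden-layer tanh networks of any width, on suitable supports. Over distributions within a small distance $\varepsilon$ of a known reference, every such procedure has worst-case bias at least $c\,\varepsilon^{C^T}$, where $C$ depends only on $\kappa$ and $c>0$ may depend on the procedure. Thus no fixed schedule of such stages is exact on all supports. The exponential dependence on $T$ is attained. For two structural parameters and scalar stages, the best exponent lies between the Fibonacci number $F_{T+1}$, which a new alternating algorithm achieves, and $2^{T-1}$.

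## 1 Introduction

When an unobserved variable influences both a treatment $X$ and an outcome $Y$, regressing $Y$ on $X$ does not recover the effect of the treatment. An instrument $Z$ makes recovery possible through the equation $\mathbb E[Y-f_{\rm struct}(X)\mid Z]=0$. If the structural function $f_{\rm struct}$ is linear in known features, two-stage least squares (2SLS) solves this equation with two ordinary regressions. Given unlimited data, it stops after the second one with the exact answer.

Xu et al. (2021) proposed DFIV, in which the features are neural networks. Every change to the treatment features changes the target of the first regression, so their algorithm returns to both stages repeatedly. They report that joint training on the second-stage loss fails. Their consistency theorem assumes an exact solution of the nested problem, which their algorithm is not guaranteed to find.

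Later work has kept the nested structure. Kim et al. (2025) obtain minimax rates for its global solution. Petrulionyte et al. (2024) develop bilevel methods for it, and Chen et al. (2025) prove global convergence of a mean-field method. These results leave open whether better losses could restore the convenience of 2SLS, namely a short list of supervised problems that ends at the right function.

The closest lower bounds come from property elicitation, which studies what can be recovered by minimizing a single expected loss (Osband, 1985; Frongillo and Kash, 2021). Symmetry of the Hessian prevents many systems of moment equations from being gradients (Fissler and Ziegel, 2016; Dimitriadis et al., 2020). Jia (2026) shows that the $n$-th central moment requires $n$ identifiable coordinates in a single loss. Such bounds do not limit alternation: a central moment is computed exactly by two scalar stages, the first of which finds the mean.

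Numerical analysis provides a measure of progress for iterations. Kung and Traub (1974) obtained order $2^{T-1}$ for a scalar equation from $T$ evaluations and conjectured that this is optimal. Woźniakowski (1976) proved optimality for Hermite-type information. A training stage is more powerful than an evaluation, however, since a single minimization can solve a scalar equation exactly.

In this paper, we bound the order of accuracy of any sequence of tame per-observation loss minimizations, in exactly identified finite models with a sufficiently rich treatment. The bound is a product with one factor per stage, and each factor depends only on the size of that stage. With stages of a fixed, sufficiently large size, order $\nu$ therefore takes $\Theta(\log\nu)$ stages. Learning the weight and bias of one neuron is enough to produce this behavior.

Section 2 defines the model and the procedures. Section 3 states the lower bound and gives the algorithms, and Section 4 applies the results to networks and to existing methods. Proofs of the theorems are in the appendices.

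## 2 Preliminaries

### 2.1 Problem Setting of Instrumental Variable Regression

Let $f_\theta$ be a model for the structural function, with $\theta\in\mathbb R^p$ and $p\ge2$. We take $Z\in\{1,\dots,p\}$, $X\in\{x_1,\dots,x_N\}$ and $Y\in\{-M,M\}$. A distribution is then a $p\times 2N$ matrix $P$, with rows indexed by $z$ and columns by $(x,y)$. Let $\rho_\theta\in\mathbb R^{2N}$ have entries $f_\theta(x)-y$. The IV equation becomes

$$P\rho_\theta=0. \tag{1}$$

We work near a reference distribution $P_0$, which the learner knows.

**Assumption 1 (exact identification).** The entries of $P_0$ are positive, $\rho_\theta$ is analytic near a point $\theta_0$ with $P_0\rho_{\theta_0}=0$, and the Jacobian of $\theta\mapsto P_0\rho_\theta$ at $\theta_0$ is invertible.

For $P$ near $P_0$, equation (1) has a unique solution $\theta(P)$ near $\theta_0$, and this solution is analytic in $P$. We may use $P_0\rho_\theta$ itself as the parameter, which changes distances by bounded factors. In these *standard coordinates*,

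$$\theta_0=0,\qquad P_0\rho_\theta=\theta. \tag{2}$$

**Assumption 2 (richness of order $k$).** In standard coordinates, the vectors $\partial_{\theta_1}^i\partial_{\theta_2}^j\rho_\theta|_{\theta=0}$ with $i+j\le k$ are linearly independent.

Section 4.1 verifies this for networks. Some condition of this kind is needed, since a procedure that is large compared with the support can learn all of $P$.

### 2.2 Staged Procedures

We call a set or function *tame* if it is globally subanalytic (van den Dries and Miller, 1996). Polynomials and analytic functions restricted to compact boxes are tame. Tameness is preserved by arithmetic, composition, case distinctions, suprema and infima. Thus ReLU, tanh and sigmoid networks with bounded weights give tame squared losses, even when the loss terms and penalties have unbounded coefficients. Families such as $\sin(r/\lambda)$ or $e^{r/\lambda}$ with $\lambda\to0$ are excluded. Without some restriction, one parameter could trace an arbitrarily dense curve through the set of distributions.

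**Definition 1.** A *staged procedure* with sizes $k_1,\dots,k_T\ge1$ consists of a tame set of hyperparameters $\lambda$, nonempty compact tame sets $R_t\subset\mathbb R^{k_t}$, and losses

$$\ell_t(r_t;\ r_1,\dots,r_{t-1},\lambda;\ x,y,z)$$

that are jointly tame in their arguments and continuous in $r_t$. A *run* on $P$ is a sequence $(r_1,\dots,r_T)$ in which each $r_t$ minimizes $\mathbb E_P[\ell_t]$ over $R_t$, given the earlier entries.

The estimate $\hat\theta$ may be any function of the run. We measure the procedure by

$$\operatorname{Bias}(\varepsilon)=\inf_{\lambda,\ \hat\theta}\ \ \sup_{\|P-P_0\|\le\varepsilon}\ \ \sup_{\text{runs on }P}\ \|\hat\theta(r_1,\dots,r_T)-\theta(P)\|.$$

The learner therefore has exact expectations, global optimization, and the best hyperparameters for each radius. The procedure has *order* $\nu$ if $\operatorname{Bias}(\varepsilon)=O(\varepsilon^\nu)$ as $\varepsilon\to0$. Returning $\theta_0$ gives order 1, and 2SLS in a linear model has zero bias.

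## 3 The Cost of Alternation

**Lower Bound.** Our main result limits the order of every staged procedure.

**Theorem 1.** *Consider a staged procedure with sizes $k_1,\dots,k_T$. Let Assumptions 1 and 2 hold with $k=k_1+\dots+k_T$. Then there is $c>0$, depending on the model and the procedure, such that for all sufficiently small $\varepsilon$,*

$$\operatorname{Bias}(\varepsilon)\ge c\,\varepsilon^{\bar\nu},\qquad \bar\nu=\prod_{t=1}^T(k_t+2)^{2k_t}.$$

*If every $k_t=1$, the same holds with $\bar\nu=2^{T-1}$.*

Since the bias is nondecreasing in $\varepsilon$, it is positive on every fixed neighborhood of $P_0$. No sequence of loss weights or regularization coefficients removes it.

The proof, in Appendix A, finds two distributions that share a run and have different structural parameters. Under Assumption 1, $\|f_\theta-f_{\theta'}\|_{L^2(P_0)}$ is locally comparable to $\|\theta-\theta'\|$. The bound therefore also holds for the $L^2$ error of an arbitrary function-valued output.

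**Newton Stages.** Exponential growth of the order is attainable. At the current estimate $\theta$, one squared-loss stage recovers the $p+p^2$ expectations that form $P\rho_\theta$ and its Jacobian. We then take a Newton step, resetting to $0$ if the step is undefined or leaves a fixed box. By (2), the second derivatives of $P\rho_\theta$ are $O(\varepsilon)$. Each stage thus takes an error $\delta$ to $O(\varepsilon\delta^2)$. Starting from $\theta=0$, this gives order $2^{T+1}-1$.

**Scalar Stages.** For $p=2$, one parameter per stage suffices. Each of the two equations in (1) defines a curve in the parameter plane, and we seek their intersection. Algorithm 1 follows an interpolant of one curve until it meets the other curve exactly, and then exchanges their roles. Fix $\eta>0$ such that $\rho$ is analytic on a neighborhood of $[-\eta,\eta]^2$.

> **Algorithm 1: Alternating interpolation**
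>
> For $t=1,\dots,T$, do the following if $t$ is odd.
>
> 1. Let $\gamma_t(u)=\sum_jc_ju^j$ be the polynomial of least degree whose graph $\theta_2=\gamma_t(\theta_1)$ contains $\theta^{(t-1)},\theta^{(t-3)},\dots,\theta^{(2)}$. Use $\gamma_t=0$ if $t=1$, if there is no such polynomial, or if $\sum_j|c_j|\eta^j>\eta$.
> 2. Find $r_t\in[-\eta,\eta]$ minimizing the expectation of
> $$\ell_t(r;x,y,z)=\mathbf 1\{z=1\}\int_0^r\big(f_{(u,\gamma_t(u))}(x)-y\big)\,du.$$
> 3. Set $\theta^{(t)}=(r_t,\gamma_t(r_t))$.
>
> If $t$ is even, exchange the two coordinates, interpolate the earlier odd iterates, and use $\mathbf 1\{z=2\}$.
>
> Return $\theta^{(T)}$.

Each loss is the sum of a function of $(x,z)$ and a function of $(y,z)$. As with DFIV, the treatment and outcome need not be observed together.

**Theorem 2.** *Let $p=2$ and let Assumption 1 hold. Algorithm 1 is a staged procedure with scalar stages and has order $F_{T+1}$, where $F_1=F_2=1$ and $F_{j+1}=F_j+F_{j-1}$.*

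The proof is in Appendix B. Write $\varphi=(1+\sqrt5)/2$.

**Corollary 1.** *Let $\nu\ge2$, and let $\kappa\ge p^2+p$, or $\kappa\ge1$ if $p=2$. Let Assumptions 1 and 2 hold with $k=\kappa\lceil\log_2\nu\rceil$. The least number $T^*$ of stages of size at most $\kappa$ that achieves order $\nu$ satisfies*

$$\frac{\log\nu}{2\kappa\log(\kappa+2)}\le T^*\le2+\log_\varphi\nu.$$

*For $p=2$ and $\kappa=1$, we have $1+\log_2\nu\le T^*\le2+1.45\log_2\nu$.*

*Proof.* Both algorithms have order at least $\varphi^{T-1}$, which gives the upper bounds. The lower bounds are immediate if $T^*>\lceil\log_2\nu\rceil$. Otherwise Theorem 1 applies and gives them. ∎

## 4 Examples

### 4.1 One-Hidden-Layer Networks

Consider a scalar treatment and the learned-feature model

$$f_\theta(x)=\sum_{l=1}^d u_l\tanh(w_lx+b_l).$$

The vector $\theta$ consists of $w_1,b_1$ and any subset of the other weights, possibly all of them.

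**Proposition 1.** *Suppose that at $\theta_0$ every $u_lw_l$ is nonzero, the ratios $b_l/w_l$ are distinct, and $\sum_l|u_l|<M$. For every $k\ge1$, there is a finite treatment support in $[0,1]$ on which Assumptions 1 and 2 hold for almost every distribution $P_0$ with $P_0\rho_{\theta_0}=0$.*

The proof is in Appendix C. Given any stage sizes $k_1,\dots,k_T$, there is therefore a support on which every staged procedure of those sizes is biased. The case $d=1$, $\theta=(w_1,b_1)$ uses only a binary instrument.

These problems are well posed. On a small parameter box around $\theta_0$ and for $P$ near $P_0$, equation (2) gives $\|P(\rho_\theta-\rho_{\theta'})\|\ge\frac12\|\theta-\theta'\|$. Hence the ill-posedness constant $\tau$ of Xu et al. (2021) is bounded on this class. The model is bounded and well specified, and one-hot instrument features represent every first-stage target.

### 4.2 Existing Training Methods

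When their losses are tame and their weights are confined to compact sets, the following methods satisfy Definition 1:

- Joint minimization of any weighted sum of the two per-observation DFIV losses, which is a single stage.
- Any finite sequence of regressions with recomputed targets.
- DeepIV (Hartford et al., 2017) with a finite-parameter first stage.
- Any fixed number of population gradient steps of DFIV. Each step depends on finitely many expectations at the current weights, and one squared-loss stage supplies them.

The exact nested estimator lies outside the class. With one-hot instrument features and no regularization, its population objective is, up to a constant,

$$\sum_z\frac{(P\rho_\theta)_z^2}{P(Z=z)}.$$

Its minimizer on the small box is $\theta(P)$, for every support size. This objective is nonlinear in $P$. The same is true of the objective that DFIV obtains by substituting the closed-form first-stage weights into its second stage. Minimax objectives such as that of Bennett et al. (2019) also lie outside the class. Theorem 1 shows that no fixed schedule of tame supervised problems reproduces the nested solution on all supports.

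## 5 Conclusion

In exactly identified models with a sufficiently rich finite treatment, learned features remove the finite termination enjoyed by 2SLS. With tame per-observation losses of bounded size, the order of accuracy grows at most exponentially in the number of stages, and this growth is attainable.

We have not determined the best base for scalar stages, which lies between $\varphi$ and $2$, and we do not claim that the dependence on stage size is sharp. Our results concern local population bias. Overidentified models and finite-sample bounds remain open.

## References

A. Bennett, N. Kallus and T. Schnabel. Deep generalized method of moments for instrumental variable analysis. *NeurIPS*, 2019.

Z. Chen, A. Nitanda, A. Gretton and T. Suzuki. Towards a unified analysis of neural networks in nonparametric instrumental variable regression: optimization and generalization. arXiv:2511.14710, 2025.

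T. Dimitriadis, T. Fissler and J. Ziegel. The efficiency gap. arXiv:2010.14146, 2020.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

T. Fissler and J. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.

R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

J. Hartford, G. Lewis, K. Leyton-Brown and M. Taddy. Deep IV: a flexible approach for counterfactual prediction. *ICML*, 2017.

J. Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.

J. Kim, D. Meunier, A. Gretton, T. Suzuki and Z. Li. Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898, 2025.

H. T. Kung and J. F. Traub. Optimal order of one-point and multipoint iteration. *Journal of the ACM*, 21, 1974.

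K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley, 1985.

W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bulletin of the Polish Academy of Sciences, Mathematics*, 32, 1984.

I. Petrulionyte, J. Mairal and M. Arbel. Functional bilevel optimization for machine learning. *NeurIPS*, 2024.

H. Woźniakowski. Maximal order of multipoint iterations using $n$ evaluations. In *Analytic Computational Complexity*, Academic Press, 1976.

L. Xu, Y. Chen, S. Srinivasan, N. de Freitas, A. Doucet and A. Gretton. Learning deep features in instrumental variable regression. *ICLR*, 2021. arXiv:2010.07154.

## Appendix A: Lower Bound for Staged Procedures

We track the perturbations of $P$ that the first $t$ stages cannot detect. Lemma 1 describes their geometry. Lemma 2 bounds the accuracy of a new stage, provided that derivatives of the moment equations remain uncertain. Lemma 3 shows that enough of this uncertainty survives the stage. Theorem 1 then follows by induction.

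The use of Hessian symmetry goes back to Osband (1985) and Fissler and Ziegel (2016). Iterated Lie brackets are the standard obstruction to integrability. The elimination in Lemma 3 adapts the classical divide-and-differentiate proof of Descartes' rule of signs.

### A.1 Geometric View of a Procedure

We use the following known facts.

**Proposition 2** (van den Dries and Miller, 1996; Pawłucki, 1984).

1. *Sets and functions defined from tame ones by first-order formulas are tame. Every tame family of nonempty sets has a tame selection.*
2. *Let $h$ be a bounded tame function on $\mathcal B\times(0,\varepsilon_0)$, with $\mathcal B$ an open ball. There are an open ball $\mathcal B'\subset\mathcal B$, an integer $m\ge1$ and $\omega_0>0$ such that $h(Q,\omega^m)$ extends analytically from $\mathcal B'\times(0,\omega_0)$ to $\mathcal B'\times(-\omega_0,\omega_0)$.*

Part 2 combines analytic cell decomposition with the Puiseux theorem with parameters. An unbounded tame $h$ is the ratio of the bounded functions $h/(1+h^2)$ and $1/(1+h^2)$. Hence, after shrinking the domain, any tame function is either zero or a power of $\omega$ times a nonvanishing analytic function.

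Define $W(\lambda,\varepsilon)$ as the supremum of $\|\theta(P)-\theta(P')\|$ over distributions $P,P'$ within $\varepsilon$ of $P_0$ that share a run. The triangle inequality gives

$$\operatorname{Bias}(\varepsilon)\ge\tfrac12\inf_\lambda W(\lambda,\varepsilon).$$

The right side is tame. Suppose that Theorem 1 fails. By Proposition 2, there are a rational $\nu'>\bar\nu$ and a tame choice $\lambda(\varepsilon)$ such that, for small $\varepsilon$,

$$W(\lambda(\varepsilon),\varepsilon)\le\varepsilon^{\nu'}. \tag{3}$$

Let $Q$ range over a small ball in $\mathbb R^{2\times2N}$, with the Frobenius inner product. Form $P$ by adding $\varepsilon Q$ to the first two rows of $P_0$. Dividing $P$ by its total mass changes neither its runs nor $\theta(P)$, and gives a distribution within $\varepsilon$ of $P_0$ if the ball is small. We may therefore work with unnormalized $P$. By (2), the unchanged rows force $\theta_3=\dots=\theta_p=0$. From now on we regard $\theta=\theta(P)$ as an element of $\mathbb R^2$.

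At each stage, select the lexicographically smallest minimizer $r_t(Q,\varepsilon)$. Let $L_t(Q,\varepsilon)$ be the table of loss values at that minimizer, and let $\bar L_t$ be its first two rows. These functions are tame. After shrinking the domain, they are analytic for $\varepsilon>0$, and all ranks used below are constant.

All derivatives below are in $Q$. We write $\partial_v$ for differentiation along a vector field $v$, and $[v,v']=\partial_vv'-\partial_{v'}v$. Define

$$E_t=\ker d(r_1,\dots,r_t),\qquad E_0=\mathbb R^{2\times2N},$$

and let $\pi_t$ be the orthogonal projection onto $E_t$. Put $n_t=\dim E_{t-1}-\dim E_t$, so that $n_t\le k_t$. Assumption 2 implies $2N>k$, so every $E_t$ is nonzero.

**Lemma 1.** *For vector fields $v$ in $E_t$, we have $\partial_v\pi_t=0$. The map $H_tv=-\pi_{t-1}\partial_v\bar L_t$ on $E_{t-1}$ is symmetric and positive semidefinite, with kernel $E_t$. For fields $v,v'$ in $E_{t-1}$, the bracket $[v,v']$ lies in $E_{t-1}$, and*

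$$H_t[v,v']=\partial_v(H_tv')-\partial_{v'}(H_tv). \tag{4}$$

*Proof.* Fix $\varepsilon$. We show by induction that the level sets of $(r_1,\dots,r_t)$ are locally affine, which gives the first assertion. This is trivial for $t=0$.

Take a small convex piece of a level set of $(r_1,\dots,r_{t-1})$. On it, $\pi_{t-1}$ and the stage-$t$ loss function are fixed. The optimal risk is a minimum of affine functions of $Q$, so it is concave. Its gradient is $\varepsilon\pi_{t-1}\bar L_t$. Thus $H_t$ is symmetric and positive semidefinite. Brackets of fields tangent to this piece remain tangent, and (4) is the equality of mixed derivatives.

Suppose that two points of the piece, with tables $P,P'$ and optimal losses $L,L'$, have the same gradient. Then $\langle P-P',L-L'\rangle=0$. Optimality gives

$$\langle P,L-L'\rangle\le0\le\langle P',L-L'\rangle,$$

so both terms vanish. Each selected minimizer is therefore optimal at the other point, and the lexicographic rule makes them equal. Conversely, equal minimizers give equal gradients.

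The level sets of $r_t$ on the piece are thus those of the gradient. By the constant rank theorem, $E_t=\ker H_t$. Level sets of the gradient of a concave function are convex, and a convex submanifold is locally affine. ∎

Choose tamely an orthonormal eigenbasis of each $H_t$. Also choose an orthonormal basis $o_1,\dots,o_{n_t}$ of $E_{t-1}\cap E_t^\perp$ by applying Gram–Schmidt to a fixed set of columns of $\pi_{t-1}-\pi_t$. Lemma 1 gives $\partial_vo_i=0$ for $v$ in $E_t$.

Apply Proposition 2 to these finitely many objects, with a common substitution $\varepsilon=\omega^m$. Their entries then belong to the field $\mathcal K$ of ratios of analytic germs in $(Q,\omega)$ at some point $(Q_*,0)$. All subsequent scalars and vector fields have entries in $\mathcal K$.

For $h\in\mathcal K$, let $\operatorname{ord}h$ be its leading exponent in $\omega$, divided by $m$. Thus $\operatorname{ord}\varepsilon=1$ and $\operatorname{ord}0=\infty$. For a vector or polynomial, take the minimum over entries or coefficients. We use four elementary rules:

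- Orders add under multiplication. This also holds for polynomials, by Gauss's lemma.
- The order of a sum is at least the minimum order of its terms. Equality holds if all terms are nonnegative for $\omega>0$.
- The order of a vector can be computed in any orthonormal frame, and orthogonal projection does not lower it.
- If $\operatorname{ord}v\ge0$, then $\partial_v$ does not lower orders.

### A.2 Error Bounds for One Stage

Let $A$ be the $2\times2$ Jacobian in $(\theta_1,\theta_2)$ of the first two equations in (1). It tends to the identity as $\varepsilon\to0$. Let $g_1,g_2$ be the columns of $-\varepsilon A^{-\top}$. Differentiating (1) gives

$$U_a:=\nabla_Q\theta_a=g_a\rho_\theta^\top,\qquad a=1,2.$$

The accuracy after stage $t$ is described by

$$s_t=\min_{a=1,2}\operatorname{ord}(\pi_tU_a).$$

Equivalently, $s_t$ is the minimum of $\operatorname{ord}\partial_v\theta$ over an orthonormal basis of $E_t$.

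To describe derivatives of the equations, take a pair $q=(q_1,q_2)$ of polynomials in $\zeta=(\zeta_1,\zeta_2)$, with $q_a=\sum_\alpha q_{a,\alpha}\zeta^\alpha$ and $q_{a,\alpha}\in\mathcal K$. Define

$$\Lambda(q)=\sum_{a,\alpha}q_{a,\alpha}\,g_a\,(\partial_\theta^\alpha\rho_\theta)^\top,\qquad \operatorname{lead}_j(q)=\min_{a,\ |\alpha|=j}\operatorname{ord}q_{a,\alpha}.$$

With $\xi=\partial_v\theta$, the product and chain rules give

$$\partial_v\Lambda(q)=\Lambda\big((\xi\cdot\zeta)\,q+q'\big),\qquad \deg q'\le\deg q. \tag{5}$$

Thus, if $\deg q\le j$, the new pair has degree at most $j+1$, and its $\operatorname{lead}_{j+1}$ equals $\operatorname{ord}\xi+\operatorname{lead}_j(q)$.

For $D\ge1$, we say that *stage $t$ has exponent $D$* if

$$\operatorname{ord}\pi_t\Lambda(q)\le D+\operatorname{lead}_j(q)\quad\text{whenever }\deg q\le j\le k_{t+1}+\dots+k_T. \tag{6}$$

By Assumption 2, the matrices $\varepsilon^{-1}g_a(\partial^\alpha_\theta\rho_\theta)^\top$ with $|\alpha|\le k$ have linearly independent limits as $\varepsilon\to0$. Hence $\operatorname{ord}\Lambda(q)=1+\operatorname{ord}q$ when $\deg q\le k$, and stage $0$ has exponent $1$.

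**Lemma 2.** *Suppose that stage $t-1$ has exponent $D$, and write $n=n_t$. Then $s_t\le\binom{n+2}{2}^nD$. If $n\le1$, then $s_t\le D$.*

*Proof.* Write $\pi=\pi_{t-1}$ and $H=H_t$.

If $n\le1$, choose $(c_1,c_2)$ of order $0$ such that $U=c_1U_1+c_2U_2$ is orthogonal to $E_{t-1}\cap E_t^\perp$. Then (6) gives $s_t\le\operatorname{ord}\pi_tU=\operatorname{ord}\pi U\le D$.

For the general bound, let $e_l$ be the orthonormal eigenvectors of $H$, with eigenvalues $\mu_l\ge0$. Put $G_l=\partial_{e_l}\theta\in\mathcal K^2$ and $\beta_l=\operatorname{ord}G_l$. Number the eigenvectors so that $\beta_1\le\beta_2\le\cdots$. Since $\pi U_a=\sum_lG_{l,a}e_l$, we have $1\le\beta_1\le D$.

Let $i_0$ be the first index with $\mu_{i_0}=0$. Then $i_0\le n+1$ and $s_t=\beta_{i_0}$. It suffices to prove, for $i<i_0$ with $\beta_i$ finite, that

$$\beta_{i+1}\le(n+1)D+\frac{n(n+1)}2\,\beta_i. \tag{7}$$

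Indeed, induction then gives $\beta_i\le\binom{n+2}2^{i-1}D$ for $i\le i_0$.

*Step 1: two vector fields.* Multiply $H$ by a power of $\omega$, which preserves (4) and positivity, so that $\min_{l\le i}\operatorname{ord}(G_l/\mu_l)=0$. Define

$$v_a=\sum_{l\le i}\frac{G_{l,a}}{\mu_l}\,e_l,\qquad \xi_a=\partial_{v_a}\theta,\qquad a=1,2.$$

These fields have nonnegative order, and

$$\operatorname{ord}(Hv_a-\pi U_a)\ge\beta_{i+1}. \tag{8}$$

Moreover,

$$(\xi_1)_1+(\xi_2)_2=\sum_{l\le i}\frac{\|G_l\|^2}{\mu_l}.$$

The terms are nonnegative, and a term with $\operatorname{ord}(G_l/\mu_l)=0$ has order $\beta_l\le\beta_i$. After exchanging the labels $1$ and $2$ if necessary, we therefore have

$$0\le\beta:=\operatorname{ord}\xi_1\le\min(\operatorname{ord}\xi_2,\ \beta_i).$$

*Step 2: their brackets.* Set $Y_0=v_2$ and $\Lambda_0=U_2$. For $1\le j\le n$, set

$$Y_j=[v_1,Y_{j-1}],\qquad \Lambda_j=\partial_{v_1}\Lambda_{j-1}-\partial_{Y_{j-1}}U_1.$$

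All of these have nonnegative order, and $Y_j$ lies in $E_{t-1}$. By Lemma 1, $\pi$ commutes with the derivatives that occur. Induction using (4) and (8) gives

$$\operatorname{ord}(HY_j-\pi\Lambda_j)\ge\beta_{i+1}. \tag{9}$$

We claim that $\Lambda_j=\Lambda(q^{(j)})$ with $\deg q^{(j)}\le j$ and $\operatorname{lead}_j(q^{(j)})=j\beta$. For $j=0$, take $q^{(0)}=(0,1)$. For $j=1$, equation (5) shows that the part of degree one is $(-\xi_2\cdot\zeta,\ \xi_1\cdot\zeta)$, which has order $\beta$. For $j\ge2$, the term $\partial_{Y_{j-1}}U_1$ has degree at most one, so the top part is obtained by multiplying the previous top part by $\xi_1\cdot\zeta$. This proves the claim.

*Step 3: a linear dependence.* Since $H$ has rank $n$, there are $c_0,\dots,c_n\in\mathcal K$ with $\sum_jc_jHY_j=0$ and $\min_j\operatorname{ord}c_j=0$. By (9),

$$\operatorname{ord}\Big(\pi\sum_{j=0}^nc_j\Lambda_j\Big)\ge\beta_{i+1}.$$

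Let $m_j=\min(\beta_{i+1},\operatorname{ord}c_j,\dots,\operatorname{ord}c_n)$ and $m_{n+1}=\beta_{i+1}$. Drop the terms after index $j$ and apply (6) at stage $t-1$, which is permitted because $j\le n\le k_t$. This gives

$$m_{j+1}\le\operatorname{ord}\Big(\pi\sum_{l\le j}c_l\Lambda_l\Big)\le D+\operatorname{ord}c_j+j\beta.$$

Since $m_j=\min(\operatorname{ord}c_j,m_{j+1})$, it follows that $m_{j+1}\le m_j+D+j\beta$. Iterating from $m_0=0$ proves (7). ∎

**Lemma 3.** *If stage $t-1$ has exponent $D$, then stage $t$ has exponent $D+n_ts_t$.*

*Proof.* By Lemma 2, $s_t$ is finite. Choose a unit field $v$ in $E_t$ with $\operatorname{ord}\partial_v\theta=s_t$. Let $\deg q\le j\le k_{t+1}+\dots+k_T$, and put $\Gamma_0=\Lambda(q)$. For $i=1,\dots,n_t$, define

$$c_i=\langle\Gamma_{i-1},o_i\rangle,\qquad \Gamma_i=\partial_v\Gamma_{i-1}-\frac{\partial_vc_i}{c_i}\,\Gamma_{i-1},$$

where the ratio is taken to be zero if $c_i=0$.

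Since $\partial_vo_l=0$, this step makes the $o_i$ component vanish and keeps the earlier components zero. Hence $\pi_{t-1}\Gamma_{n_t}=\pi_t\Gamma_{n_t}$.

The ratio $\partial_vc_i/c_i$ has nonnegative order, and $\partial_v$ commutes with $\pi_t$. Hence $\operatorname{ord}\pi_t\Gamma_i\ge\operatorname{ord}\pi_t\Gamma_{i-1}$.

Finally, (5) gives $\Gamma_{n_t}=\Lambda(\tilde q)$, where $\deg\tilde q\le j+n_t$ and $\operatorname{lead}_{j+n_t}(\tilde q)=n_ts_t+\operatorname{lead}_j(q)$. Applying (6) at stage $t-1$, we obtain

$$\operatorname{ord}\pi_t\Lambda(q)\le\operatorname{ord}\pi_{t-1}\Gamma_{n_t}\le D+n_ts_t+\operatorname{lead}_j(q).\qquad∎$$

### A.3 Proof of Theorem 1

For $n\le\kappa$ and $\kappa\ge1$, both $\binom{n+2}2^n$ and $1+n\binom{n+2}2^n$ are at most $(\kappa+2)^{2\kappa}$. Starting from exponent $1$, Lemmas 2 and 3 therefore give

$$s_T\le\prod_{t=1}^T(k_t+2)^{2k_t}.$$

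If all stages are scalar, each one at most doubles the exponent, and the second part of Lemma 2 gives $s_T\le2^{T-1}$. In either case, $s_T\le\bar\nu$.

Let $v$ be one of the unit eigenvectors spanning $E_T$, chosen with $\operatorname{ord}\partial_v\theta=s_T$. It is bounded, hence analytic up to $\omega=0$. Its flow $\Psi_u(Q,\omega)$ is therefore jointly analytic near $(u,Q,\omega)=(0,Q_*,0)$. For $\omega>0$, the selected run is constant along the flow. By (3),

$$\|\theta(\Psi_u(Q,\omega),\omega)-\theta(Q,\omega)\|\le\omega^{m\nu'}.$$

In this difference, the coefficient of $\omega^j$ must vanish identically in $(u,Q)$ whenever $j<m\nu'$. Differentiating at $u=0$ gives $s_T\ge\nu'>\bar\nu$, a contradiction. ∎

## Appendix B: Order of Alternating Interpolation

We prove Theorem 2. The coefficients of $\gamma_t$ are semialgebraic functions of the earlier results and lie in a compact set. The loss is analytic in $r$ and in these coefficients. Thus Algorithm 1 satisfies Definition 1.

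Fix $T$, let $\varepsilon$ be small, and let $\|P-P_0\|\le\varepsilon$. By (2), $P\rho_\theta=\theta+h(\theta)$, where $h$ and its derivatives up to order $T+1$ are $O(\varepsilon)$. By the implicit function theorem, the two equations define graphs

$$\mathcal C_1:\ \theta_1=\chi_1(\theta_2),\qquad \mathcal C_2:\ \theta_2=\chi_2(\theta_1).$$

The functions $\chi_a$ and their derivatives up to order $T$ are $O(\varepsilon)$. The graphs meet at $\theta^*=\theta(P)$.

**Location of the iterates.** We show by induction that odd iterates lie on $\mathcal C_1$ and even iterates on $\mathcal C_2$. Take $t$ odd, the even case being symmetric. The earlier even iterates lie on $\mathcal C_2$, so an interpolant exists. Its divided differences are those of $\chi_2$, so its coefficients are $O(\varepsilon)$ and the safeguard is inactive. The derivative of the expected loss is

$$r+h_1(r,\gamma_t(r)).$$

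It has slope $1+O(\varepsilon)$ and changes sign on $[-\eta,\eta]$. The unique minimizer therefore gives the intersection of the graph of $\gamma_t$ with $\mathcal C_1$.

**Repeated nodes.** If an iterate equals $\theta^*$, the next search curve passes through $\theta^*$, so all later iterates equal $\theta^*$. Now suppose that $\theta^{(t)}$ equals an earlier iterate of the same parity. Then it lies on the graphs of both $\gamma_{t-1}$ and $\gamma_t$, as does $\theta^{(t-1)}$. These are graphs over different axes with slopes $O(\varepsilon)$, so they meet at most once in the square. Hence $\theta^{(t)}=\theta^{(t-1)}\in\mathcal C_1\cap\mathcal C_2$, and the algorithm is exact from then on. We may therefore assume that the interpolation nodes are distinct.

**Error recursion.** Put $\delta_t=\|\theta^{(t)}-\theta^*\|_\infty$. For odd $t$, the small slopes of $\chi_1$ and $\gamma_t$ give

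$$|\theta^{(t)}_1-\theta_1^*|\le\tfrac12|\theta^{(t)}_2-\theta_2^*|,\qquad |\theta^{(t)}_2-\theta_2^*|\le|\gamma_t(\theta_1^*)-\chi_2(\theta_1^*)|+\tfrac12|\theta^{(t)}_1-\theta_1^*|.$$

Thus $\delta_t\le2|\gamma_t(\theta_1^*)-\chi_2(\theta_1^*)|$. The remainder formula for polynomial interpolation then gives, for either parity,

$$\delta_t\le C\varepsilon\,\delta_{t-1}\delta_{t-3}\delta_{t-5}\cdots,$$

where the product runs over positive indices and $C$ depends on $T$ and the model. Hence $\delta_t=O(\varepsilon^{\nu_t})$ with $\nu_t=1+\nu_{t-1}+\nu_{t-3}+\cdots$. This sequence satisfies $\nu_1=1$, $\nu_2=2$ and $\nu_t=\nu_{t-1}+\nu_{t-2}$, so $\nu_T=F_{T+1}$. ∎

## Appendix C: Richness of Neural Features

We prove Proposition 1. Here $\theta$ denotes the original weights, ordered with $w_1,b_1$ first.

The functions $x^i\tanh^{(j)}(w_lx+b_l)$, for $i,j\ge0$ and $1\le l\le d$, are linearly independent on $[0,1]$. To see this, suppose that

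$$\sum_{l,j}c_{l,j}(x)\tanh^{(j)}(w_lx+b_l)=0$$

is a finite sum with polynomial coefficients. The identity extends meromorphically to $\mathbb C$. Neuron $l$ has infinitely many poles on the line $\operatorname{Re}x=-b_l/w_l$, and the other neurons have none there. Its $j$-th derivative has poles of order exactly $j+1$. If $j$ is the largest index with $c_{l,j}\ne0$, then $c_{l,j}$ must vanish at all these poles, which is impossible.

Since $\partial_w^i\partial_b^j\tanh(wx+b)=x^i\tanh^{(i+j)}(wx+b)$, the following functions are jointly independent at $\theta_0$:

- the derivatives of $f_\theta$ in $(w_1,b_1)$ of orders $1$ to $k$;
- the first derivatives of $f_\theta$ in the other $p-2$ trained weights.

Choose a finite support in $[0,1]$ on which they remain independent. The corresponding derivatives of $\rho_\theta$ do not depend on $y$, whereas $\rho_{\theta_0}$ does. They therefore remain independent when $\rho_{\theta_0}$ is added.

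Consequently there is a real matrix $P_*$ such that $P_*\rho_{\theta_0}=0$, the Jacobian of $P_*\rho_\theta$ at $\theta_0$ is the identity, and $P_*$ annihilates the derivatives in $(w_1,b_1)$ of orders $2$ to $k$. For $\Delta=(\Delta_1,\Delta_2,0,\dots,0)$,

$$P_*\rho_{\theta_0+\Delta}=\Delta+O(\|\Delta\|^{k+1}).$$

Along this plane, the standard coordinates defined by $P_*$ agree with the centered weights up to order $k$. The independence in Assumption 2 therefore holds for $P_*$.

On the linear space $\mathcal V=\{P_0:P_0\rho_{\theta_0}=0\}$, the Jacobian determinant and the Gram determinant of the vectors in Assumption 2 are rational functions of $P_0$. Both are nonzero at $P_*$, so both are nonzero outside a proper algebraic subset of $\mathcal V$.

Since $|f_{\theta_0}|<M$, the positive matrices form a nonempty open cone in $\mathcal V$. For example, take any positive law of $(X,Z)$ and let $\mathbb E[Y\mid X,Z]=f_{\theta_0}(X)$. Both nonvanishing conditions are invariant under scaling. They therefore hold for almost every probability distribution in $\mathcal V$. ∎
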